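# Invariance-based Detection in High-Dimensional Regression: The Optimal Sample Size for Every Gaussian Design Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to test the global null in linear regression when the covariates are multicollinear and may outnumber the observations. The design is Gaussian, with arbitrary covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and unknown eigenvectors. Up to constants that depend only on the two error probabilities, the sample size needed to detect every coefficient vector explaining a fraction $\rho$ of the outcome variance is
$$\min_{0\le k\le p}\Big\{k+\frac{\sqrt p+\Gamma_k}{\rho}\Big\},\qquad \Gamma_k^2=\sum_{j>k}\frac{\lambda_j^2}{\lambda_p^2}.$$
One sign-flip test attains this bound for all spectra, for i.i.d. centered errors with finite variance that are independent of the design. It needs no tuning and is valid in finite samples under error symmetry. The lower bound covers all tests that are valid for Gaussian errors of unknown variance, even tests that know the spectrum. For $\lambda_j=1/j$ and fixed $\rho$ the optimum is of order $p^{2/3}$, whereas the terms corresponding to the $F$-test and to the high-dimensional score test are of order $p$. We also give designs on which sign-flip ridge tests, with any nonrandom positive penalty, are powerless at sample sizes polynomially above the optimum. Extensions treat signals aligned with leading principal components, and partial null hypotheses.

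## 1 Introduction

We study the linear model
$$y=X\beta+\varepsilon,\tag{1}$$
with outcomes $y\in\mathbb R^n$, covariates $X\in\mathbb R^{n\times p}$ and errors $\varepsilon$. No relation between $n$ and $p$ is imposed. The hypotheses of interest are the global null $H_0:\beta=0$ and the partial null $H_0^S:\beta_S=0$.

Guo and Toulis (2023) pointed out that, under symmetric errors, flipping the signs of the outcomes gives an exact test of $H_0$ in any dimension. Their power bounds concern a ridge statistic, require $p<n$, and deteriorate with the condition number of $X$. Their minimax theorem requires independent Gaussian covariates and $p=o(n^{1/2-\delta})$. Yet their simulations show good power with $p=10n$, random eigenvectors and decaying eigenvalues. They ask whether $p<n$ is a real barrier, and call for a theory that covers such designs.

Behind this lies a question about all tests: what does multicollinearity cost? If the design covariance is known, it costs nothing, because the design can be whitened. About $\sqrt p/\rho$ observations then detect a signal that explains a fraction $\rho$ of the variance. If the covariance is completely unrestricted, order $p$ observations are needed even without noise (Kong and Valiant, 2018). This paper gives the answer between these extremes, for each covariance spectrum separately.

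### 1.1 Overview of Approach and Results

Let $R_k^2$ be the uncentered $R^2$ from regressing $y$ on the first $k$ sample principal components of $X$. For isotropic noise its mean is $k/n$. We use the statistic
$$\max_k\,\{R_k^2-k/n\}$$
and calibrate it by sign flips. The sample components need not estimate the population components consistently. The test only uses the fact that a signal leans slightly toward the top of the sample spectrum. We quantify this lean for every covariance, and show that no test can do better by more than a constant factor in sample size.

**Results for the global null hypothesis.** The test is exact for every design under error symmetry. For Gaussian designs and i.i.d. centered errors with finite variance, we prove the following.

(i) A nonasymptotic power bound for each covariance and each $\beta$, with no condition on the dimension, the condition number or eigenvalue gaps (Theorem 2). It also covers single-index models with $\pm1$ outcomes.

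(ii) A minimax lower bound for every spectrum, when the eigenvectors and the error variance are unknown. Together with (i), it identifies the optimal sample size up to constants (Theorem 3 and Corollary 1).

(iii) A sequence of designs on which $n\asymp p^{1/2}$ suffices, while ridge tests with any nonrandom positive penalty are asymptotically powerless at $n\asymp p^{3/5}$ (Proposition 1).

(iv) Bounds for signals aligned with the leading components. They match up to an iterated logarithm under a doubling condition on the spectrum (Theorem 4).

**Results for the partial null hypothesis.** Suppose the nuisance design has rank $q$, and the tested covariates are a linear function of it plus Gaussian noise. Then the optimal sample size is of order $q$ plus the global one. A test that is exact under symmetry attains it (Theorem 5).

### 1.2 Related Work

The rate $\sqrt p/n$ for dense alternatives and an isotropic design goes back to Ingster et al. (2010) and Verzelen and Villers (2010). Our Lemma 5 is a version of their lower bound. Verzelen and Gassiat (2018) and Kong and Valiant (2018) study estimation of the explained variance under an unknown covariance. Their lower bounds are worst cases over classes of spectra, whereas ours holds for each given spectrum. Dobriban (2022) develops a general consistency theory for randomization tests.

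**Tests for $p>n$.** The score test of Goeman et al. (2006) and the U-statistic of Zhong and Chen (2011) are built on $y^\top XX^\top y$. Li, Kim and Wei (2020) apply the $F$-test to a sketched design, and prove optimality when the problem has low intrinsic dimension. For testing a mean with $p\asymp n$, Li et al. (2020) and Robinson and Latimer (2025) optimize within families of shrinkage tests. In that regime, Ledoit and Péché (2011) describe the overlaps between sample and population eigenvectors. Hilgert et al. (2013) and Lei (2014) construct adaptive tests from estimated principal components in functional regression, under regularity conditions on the eigenvalues.

**Borrowed ideas.** Our statistic is a cumulative sum of squares (Brown et al., 1975) in the principal component basis, and is related to the adaptive Neyman test of Fan and Huang (2001). The upper bound uses the observation that small eigenvalues act as an implicit ridge penalty, which a negative penalty can offset (Bartlett et al., 2020; Kobak et al., 2020). The lower bound uses a truncated second moment, as for spiked matrices (Perry et al., 2018). It also splits a shift among independent summands, as in Zamir's (1998) proof of Stam's inequality. Removing nuisance parameters within blocks and then flipping blocks follows Canay et al. (2017).

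## 2 Testing the Global Null Hypothesis

### 2.1 An Exact Test

**Assumption 1 (Symmetry).** Given $X$, the vectors $\varepsilon$ and $g\varepsilon$ have the same law for every diagonal sign matrix $g$.

Let $K=XX^\top$. For $0\le k\le n\wedge p$, let $P_k$ project onto the top $k$ eigenvectors of $K$, with ties broken using $X$ only. For $1\le m\le n\wedge p$, define
$$t_m(y,X)=\max_{0\le k\le m}\Big\{\frac{\|P_ky\|^2}{\|y\|^2}-\frac kn\Big\},\qquad t_m(0,X)=0 .\tag{2}$$
Unless stated otherwise, $m=n\wedge p$.

**Procedure 1: Cumulative $R^2$ test of $H_0$ at level $\alpha\in(0,1)$.**

1. Draw independent uniform sign matrices $G_1,\dots,G_J$, where $J\ge2/\alpha$.
2. Compute
$$\mathrm{pval}=\frac{1+\#\{i:t_m(G_iy,X)\ge t_m(y,X)\}}{J+1}.$$
3. Reject if $\mathrm{pval}\le\alpha$.

One singular value decomposition of $X$ serves for all the draws.

**Theorem 1.** *Under Assumption 1 and $H_0$, Procedure 1 rejects with probability at most $\alpha$, for all $n$, $p$, $m$ and $X$.*

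This is the standard argument (Lehmann and Romano, 2005, Chapter 15): given $X$, the vectors $y,G_1y,\dots,G_Jy$ are exchangeable.

### 2.2 Power Analysis of Procedure 1

#### 2.2.1 Setup

**Assumption 2.** The pairs $(x_i,y_i)$ are i.i.d. with $x_i\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. For some $\beta\ne0$, the outcome $y_i$ is conditionally independent of $x_i$ given the index $s_i=x_i^\top\beta/(\beta^\top\Sigma\beta)^{1/2}$. Moreover, $0<\mathbb E y_i^2<\infty$ and $\mathbb E(y_i^2s_i^2)\le3\,\mathbb E y_i^2$.

We measure signal strength by $R^2=(\mathbb E\,y_is_i)^2/\mathbb E y_i^2$.

Model (1) with a Gaussian design satisfies Assumption 2 whenever the errors are i.i.d., independent of $X$, centered, and of finite variance $\sigma^2$. Then
$$R^2=\frac{\beta^\top\Sigma\beta}{\beta^\top\Sigma\beta+\sigma^2}.$$
The assumption also holds for single-index models with $\pm1$ outcomes. Examples are logistic regression, and the signs of the outcomes in a linear model with Cauchy errors.

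Let $\Lambda=(\lambda_1\ge\dots\ge\lambda_p)$ be the spectrum of $\Sigma$, with eigenvectors $v_j$. The share of the signal on component $j$ is $w_j=\lambda_j(v_j^\top\beta)^2/\beta^\top\Sigma\beta$. For $\tau>0$, define
$$d(\tau)=\sum_j\min(\lambda_j/\tau,1)^2,\qquad \delta(\tau)=\sum_jw_j\min(\lambda_j/\tau,1).$$

#### 2.2.2 Nonasymptotic Results

**Theorem 2.** *There is a universal $c_0\in(0,1/2)$, and for each $\eta\in(0,1)$ a constant $C_\eta$, with the following property. Under Assumption 2, Procedure 1 has power at least $1-\eta$ in each of two cases.*

*(a) We have $m=n\wedge p$, and some $\tau>0$ satisfies*
$$d(\tau)\le n/2,\qquad \sqrt n\,R^2\,\delta(\tau)\ge C_\eta\log(2/\alpha).$$

*(b) Some $0<\ell\le\beta^\top\Sigma\beta/\|\beta\|^2$ satisfies*
$$d(c_0\ell)\le c_0^2n,\qquad m\ge\#\{j:\lambda_j>\ell/2\},\qquad nR^2\ge C_\eta\sqrt m\,\log(2/\alpha).$$

*Remarks.* The smallest admissible $\tau$ in (a) acts as the resolution of the sample. Components with variance above $\tau$ count in full, and the others are discounted by $\lambda_j/\tau$. In case (b) the signal lies well above the resolution, and the test has the rate of an $F$-test on $m$ covariates. ∎

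#### 2.2.3 Minimax Optimality of the Global Null Test

Fix $\alpha,\eta\in(0,1)$. For real $k\ge0$, let
$$\Gamma_k=\frac1{\lambda_p}\Big(\sum_{j>k}\lambda_j^2\Big)^{1/2},$$
so that $\Gamma_k=0$ for $k\ge p$.

**Definition 1.** Consider model (1) with independent $\mathcal N(0,\Sigma)$ rows and independent $\mathcal N(0,\sigma^2)$ errors. Here $\Sigma$ is any matrix with spectrum $\Lambda$, and $\sigma>0$ is arbitrary. Signal strength $\rho\in(0,1)$ is *undetectable* if every test of level $\alpha$ in this model has power at most $\alpha+\eta$ at some $(\Sigma,\beta,\sigma)$ with $R^2=\rho$. The test may depend on $\Lambda$ and $\rho$.

**Theorem 3 (Minimax optimality).** *There are constants $c,C>0$, depending only on $\alpha$ and $\eta$, such that the following hold for all $n$, $p$ and $\Lambda$.*

*(a) Under Assumption 2, Procedure 1 has power at least $1-\eta$ if*
$$R^2\ge C\,\frac{\sqrt p+\Gamma_{n/4}}{n}.$$

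*(b) Signal strength $\rho$ is undetectable if*
$$\rho\le c\,\frac{\sqrt p+\Gamma_{8n}}{n}.$$

The gap between the indices $n/4$ and $8n$ disappears when the result is expressed in sample size. Define
$$N(\Lambda,\rho)=\min_{k=0,\dots,p}\Big\{k+\frac{\sqrt p+\Gamma_k}{\rho}\Big\}.\tag{3}$$

**Corollary 1.** *With constants depending only on $\alpha$ and $\eta$: if $n\ge C\,N(\Lambda,\rho)$, Procedure 1 has power at least $1-\eta$ whenever Assumption 2 holds with $R^2\ge\rho$. If $n\le c\,N(\Lambda,\rho)$, signal strength $\rho$ is undetectable.*

*Remarks.* (a) Formula (3) offers two ways to pay for a large eigenvalue. It can be removed, at the price of a constant number of observations. Or it can stay as noise, and contribute to $\Gamma_k$. Procedure 1 achieves the best trade-off without knowing $\Lambda$.

(b) The term $k=p$ is the sample size $p+\sqrt p/\rho$ of the $F$-test. The term $k=0$ is of order $\Gamma_0/\rho$. This is what the power formula of Zhong and Chen (2011) requires against $\beta\propto v_p$.

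(c) If $\Gamma_{8n}/n\to\infty$, every $\rho<1$ is eventually undetectable. Increasing $\|\beta\|$ then does not help in the worst case. ∎

**Example 1 (Polynomial decay).** Let $\lambda_j=j^{-a}$. For $0\le a<1/2$ we have $\Gamma_0^2\asymp p$, so $N\asymp\sqrt p/\rho$. For $a>1/2$ we have $\Gamma_k\asymp p^a(k+1)^{1/2-a}$ when $k\le p/2$. Hence
$$N\asymp\frac{\sqrt p}{\rho}+\Big(\frac{p^a}{\rho}\Big)^{2/(2a+1)},$$
with constants depending on $a$. At fixed $\rho$, all signals can be detected up to dimension $p\asymp n^{1+1/(2a)}$, and not beyond.

The "fast-decay" design of Guo and Toulis has $a=1$, so $N\asymp p^{2/3}$ at fixed $\rho$. Their "slow-decay" design has $\lambda_j=\log^{-2}(j+1)$, so $N\asymp\sqrt p/\rho$.

**Example 2 (Geometric decay).** For $\lambda_j=2^{-j}$ we get $N\asymp p+\sqrt p/\rho$. Here $p\lesssim n$ is a barrier for every test.

**Example 3 (Factor model).** Let $f$ eigenvalues equal $L\ge1$ and the rest equal one. Then $N\asymp\sqrt p/\rho+\min(f,\,L\sqrt f/\rho)$. Up to $\sqrt p/\rho$ factors are therefore free, however strong they are.

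Theorem 3 also yields a detection radius in the Euclidean norm, which is the criterion used by Guo and Toulis.

**Corollary 2.** *Consider model (1) under Assumption 2, with errors independent of $X$, centered and of variance one. Suppose $p/n\to\infty$, $\Gamma_{n/4}=O(\Gamma_{8n})$ and $\Gamma_{8n}=o(n)$. Put $r_{np}^2=\Gamma_n/(n\lambda_p)$. If $d_{np}/r_{np}\to\infty$, Procedure 1 is consistent uniformly over $\|\beta\|\ge d_{np}$. If $d_{np}/r_{np}\to0$, every test of level $\alpha$ in the model of Definition 1 has worst-case power at most $\alpha+o(1)$ over these alternatives and all $\Sigma$ with spectrum $\Lambda$.*

The choice of statistic matters. Write $\widehat\beta_\gamma=(X^\top X+\gamma I)^{-1}X^\top y$ for the ridge estimator.

**Proposition 1.** *In Example 3, let $p\to\infty$ with $n=\lfloor p^{3/5}\rfloor$, $f=\lfloor\sqrt p\rfloor$ and $L=10p/n$. Let $\beta\propto v_p$, with Gaussian errors and $R^2=1/2$. Then $N\asymp\sqrt p$, and the power of Procedure 1 tends to one. If $t_m$ is replaced by $\|X\widehat\beta_\gamma\|^2$, by $y^\top X\widehat\beta_\gamma$, or by $y^\top XX^\top y$, the power is at most $\alpha+o(1)$. This holds for every nonrandom sequence $\gamma>0$.*

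#### 2.2.4 Signals Aligned with the Leading Components

The worst case in Theorem 3 may put the signal on the weakest component. To exclude this, call $\beta$ *$r$-aligned* if $\beta^\top\Sigma\beta\ge\lambda_r\|\beta\|^2$. Every $\beta$ in the span of $v_1,\dots,v_r$ is $r$-aligned. Define
$$\Gamma_{k,r}=\frac1{\lambda_r}\Big(\sum_{j>k}\lambda_j^2\Big)^{1/2},\qquad D_r=\min_{k=0,\dots,p}\Big\{k+\min\Big(\frac{\Gamma_{k,r}}\rho,\ \Gamma_{k,r}^2\Big)\Big\},$$
and let $r'=\#\{j:\lambda_j>\lambda_r/2\}$.

The *multiscale test* runs Procedure 1 with $m_i=\lceil(n\wedge p)/2^i\rceil$ at level $\alpha_i=\alpha/\{(i+1)(i+2)\}$, for $0\le i\le\log_2(n\wedge p)$. It rejects if any run rejects. Under Assumption 1 its level is at most $\alpha$.

**Theorem 4.** *With constants depending only on $\alpha$ and $\eta$, the following hold for all $n$, $\Lambda$, $r\le p$ and $\rho\in(0,1)$.*

*(a) Under Assumption 2, the multiscale test has power at least $1-\eta$ against every $r$-aligned $\beta$ with $R^2\ge\rho$, provided*
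$$n\ge C\Big\{\frac{\sqrt{r'}}{\rho}\log\log\big(16\min(n,p/r')\big)+D_r\Big\}.$$

*(b) If $n\le c\{\sqrt r/\rho+D_r\}$, signal strength $\rho$ is undetectable even among $r$-aligned $\beta$.*

*Remarks.* The bounds match up to the iterated logarithm when $r'=O(r)$, as for polynomial or geometric decay. The term $\sqrt r/\rho$ is needed even when $\Sigma$ is known. The term $D_r$ is the price of unknown eigenvectors. The new option $\Gamma_{k,r}^2$ corresponds to collecting enough observations to lift $\lambda_r$ above the resolution. ∎

## 3 An Exact Test for the Partial Null Hypothesis

Write $y=X_S\beta_S+X_{S^c}\beta_{S^c}+\varepsilon$, where $X_{S^c}$ has rank $q$.

**Procedure 2: Blockwise test of $H_0^S$.**

1. Form $b$ disjoint blocks of $\lfloor n/b\rfloor$ rows, and put $n_0=\lfloor n/b\rfloor-q$. If $n_0\le0$, do not reject.
2. Using $X_{S^c}$ only, choose for each block a matrix with $n_0$ orthonormal rows that annihilates that block of $X_{S^c}$. Apply it to the block of $(y,X_S)$, and stack the results as $(\tilde y,\tilde X)$.
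3. Run Procedure 1 on $(\tilde y,\tilde X)$, using one random sign per block.

**Assumption 3.** The matrix $X_{S^c}$ is fixed, and $X_S=X_{S^c}\Delta+X^\circ$ for an unknown $\Delta$. The rows of $X^\circ$ are independent $\mathcal N(0,\Sigma)$, where $\Sigma$ has spectrum $\Lambda$. The errors are i.i.d., independent of $X^\circ$, centered, and of finite variance $\sigma^2$.

In this section $R^2=\beta_S^\top\Sigma\beta_S/(\beta_S^\top\Sigma\beta_S+\sigma^2)$, and $|S|$ replaces $p$ in (3).

**Theorem 5.** *Under Assumption 1, Procedure 2 has level at most $\alpha$ for every design and every $b$. With constants depending only on $\alpha$ and $\eta$, the following also hold.*

*(a) Let $b=\lceil54\log\{32/(\eta\alpha)\}\rceil$ and $n\ge C\{q+N(\Lambda,\rho)\}$. Under Assumption 3, the power is at least $1-\eta$ whenever $R^2\ge\rho$.*

*(b) If $n\le q+c\,N(\Lambda,\rho)$, signal strength $\rho$ is undetectable in the model of Assumption 3 with Gaussian errors. This holds for every $X_{S^c}$ of rank $q$.*

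## 4 Concluding Remarks

For Gaussian designs with unknown eigenvectors, the cost of multicollinearity is governed by the spectrum that remains after about $n$ leading eigenvalues are discarded. The condition number can be arbitrarily large at no cost.

Several questions remain. Our constants are not sharp, and we have not studied numerical performance. The power analysis uses the rotational symmetry of Gaussian designs, although validity does not. The lower bound ranges over all orientations, so it does not rule out gains from sparsity in the given coordinates. Finally, Theorem 4 leaves a gap when many eigenvalues lie just below $\lambda_r$.

# Appendix

## A Proofs of the Main Results

### A.1 Notation and Preliminaries

In the lemmas, $c$ and $C$ are universal constants that may change from line to line. The vectors $z_j=Xv_j/\sqrt{\lambda_j}$ are independent $\mathcal N(0,I_n)$. After choosing the signs of the $v_j$,
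$$K=\sum_j\lambda_jz_jz_j^\top,\qquad s=\sum_j\sqrt{w_j}\,z_j,\qquad \sum_j\frac{w_j}{\lambda_j}=\frac{\|\beta\|^2}{\beta^\top\Sigma\beta}.$$
The nonzero eigenvalues of $K$ are almost surely distinct. Write $\hat s=s/\|s\|$. Let
$$\Omega=t_m(s,X)\ge0$$
be the value of the statistic at the noiseless signal.

We use three standard facts.

**(F1)** For $a_j\ge0$, with probability at least $1-2e^{-n}$,
$$\Big\|\sum_ja_j(z_jz_j^\top-I)\Big\|\le C\Big\{\Big(n\sum_ja_j^2\Big)^{1/2}+n\max_ja_j\Big\}.$$
This is Bernstein's inequality combined with a $1/4$-net (Vershynin, 2018, Chapters 2 and 4).

**(F2)** For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$.

**(F3)** Let $i\in\{1,2\}$, $Y_0=0$ and $0=V_0\le\dots\le V_m$. Suppose the Orlicz norms satisfy $\|Y_k-Y_l\|_{\psi_i}\le(V_k-V_l)^{1/2}$ for $l<k$. Then $\|\max_k|Y_k|\|_{\psi_i}\le C\sqrt{V_m}$. This is the chaining bound of van der Vaart and Wellner (1996, Corollary 2.2.5), since the packing number at scale $x$ is at most $1+V_m/x^2$.

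### A.2 Main Proofs

The following five lemmas are proved in Appendix B. In the first three, $X$ has independent $\mathcal N(0,\Sigma)$ rows and $n\ge2$.

**Lemma 1.** *Let $u$ be a random unit vector that is conditionally independent of $X$ given $s$, and let $h=u^\top\hat s$. For $x\ge1$, with probability at least $1-2e^{-x}$,*
$$|t_m(u,X)-h^2\Omega|\le\tfrac12h^2\Omega+Cx\sqrt m/n .$$

**Lemma 2.** *Let $y$ be conditionally independent of $X$ given $s$. Run Procedure 1 with any i.i.d. orthogonal matrices $G_i$ that are independent of the data. Let $\mathcal E$ be an event, determined by $(s,y)$, on which*
$$(y^\top s)^2\ge\kappa\|y\|^2\|s\|^2>0,\qquad \mathbb P\big(|s^\top G_1y|>\tfrac13|s^\top y|\ \big|\ s,y\big)\le\frac{\eta\alpha}{16}.$$
*If $n\kappa\delta\ge C\sqrt m\log\{32/(\eta\alpha)\}$, the Type II error is at most $\mathbb P(\mathcal E^c)+\mathbb P(\Omega<\delta)+\eta/2$.*

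**Lemma 3.** *(a) If $m=n\wedge p$ and $d(\tau)\le n/2$, then*
$$\mathbb P\{\Omega<c\,\delta(\tau)\}\le \frac{C}{\sqrt n\,\delta(\tau)}.$$
*(b) There is a universal $c_0\in(0,1/2)$ with the following property. If $0<\ell\le\beta^\top\Sigma\beta/\|\beta\|^2$, $d(c_0\ell)\le c_0^2n$ and $m\ge\#\{j:\lambda_j>\ell/2\}$, then $\mathbb P(\Omega<1/3)\le Ce^{-cn}$.*

In the next two lemmas, the errors are Gaussian and $\mathbb E y_i^2=1$ under both hypotheses.

**Lemma 4.** *Draw the eigenvectors of $\Sigma$ from Haar measure. Let $\mathbb P_\rho$ be the resulting law of $(X,y)$ when $\beta\propto v_r$ and $R^2=\rho$, and let $\mathbb P_0$ be the law when $\beta=0$. There is $c_\eta>0$ such that $\mathrm{TV}(\mathbb P_\rho,\mathbb P_0)\le\eta$ whenever $n\rho+\sqrt n\le c_\eta\Gamma_{8n,r}$.*

**Lemma 5.** *There is $c_\eta'>0$ with the following property. Fix $\Sigma$ and suppose $n\rho\le c'_\eta\sqrt r$. Then some mixture of alternatives, with $\beta\in\mathrm{span}(v_1,\dots,v_r)$ and $R^2=\rho$, is within total variation distance $\eta$ of the null.*

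A total variation distance of at most $\eta$ bounds the average power of a level-$\alpha$ test by $\alpha+\eta$. So either lemma implies undetectability among $r$-aligned $\beta$.

**Proof of Theorem 2.** Normalize $\mathbb E y_i^2=1$, and put $A=40/\eta$. Let $\mathcal E$ be the event that
$$|y^\top s|\ge nR/2,\qquad \max\Big\{\|y\|^2,\ \|s\|^2,\ \sum_iy_i^2s_i^2\Big\}\le An .$$
The variable $y^\top s$ has mean $\pm nR$ and variance at most $3n$. The inequalities of Chebyshev and Markov give $\mathbb P(\mathcal E^c)\le12/(nR^2)+5/A$.

On $\mathcal E$ we may take $\kappa=R^2/(4A^2)$. Hoeffding's inequality bounds the conditional probability in Lemma 2 by $2\exp\{-nR^2/(72A)\}$. In both cases of the theorem, $nR^2\ge C_\eta\log(2/\alpha)$. For large $C_\eta$, the Hoeffding bound is therefore at most $\eta\alpha/16$, and $\mathbb P(\mathcal E^c)\le\eta/4$.

Take $\delta=c\,\delta(\tau)$ in case (a), and $\delta=1/3$ in case (b). Since $R^2\le1$, Lemma 3 gives $\mathbb P(\Omega<\delta)\le\eta/4$ for large $C_\eta$. The remaining condition of Lemma 2 follows from the signal condition, using $m\le n$ in case (a). ∎

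**Proof of Theorem 3.** (a) If $p\le c_0^2n$, apply Theorem 2(b) with $\ell=\lambda_p$ and $m=p$.

Otherwise $\sqrt p\ge c_0\sqrt n$. Put $\tau=\lambda_p\max(1,2\Gamma_{n/4}/\sqrt n)$. Then $d(\tau)\le n/4+\lambda_p^2\Gamma_{n/4}^2/\tau^2\le n/2$, and $\delta(\tau)\ge\lambda_p/\tau$. Hence
$$\sqrt n\,R^2\delta(\tau)\ge\frac{nR^2}{\max(\sqrt n,\,2\Gamma_{n/4})}\ge c_0C,$$
and Theorem 2(a) applies when $C$ is large.

(b) If $n\rho\le c'_\eta\sqrt p$, apply Lemma 5 with $r=p$. Otherwise, for $c\le c'_\eta/2$, the hypothesis gives
$$c_\eta'\sqrt p<n\rho\le2c\,\Gamma_{8n}.$$
In particular $\Gamma_{8n}>0$, so $p>8n$. Thus $n\rho+\sqrt n\le2c(1+1/c_\eta')\Gamma_{8n}$. For small $c$, Lemma 4 applies with $r=p$. ∎

**Proof of Corollary 1.** Suppose $n\ge CN$ with $C\ge4$. The minimizer $k$ in (3) is then at most $n/4$, and
$$n\rho\ge C(\sqrt p+\Gamma_k)\ge C(\sqrt p+\Gamma_{n/4}).$$
Suppose instead $n\le cN$ with $c<1/8$. Taking $k=\min(8n,p)$ in (3) gives $(1-8c)n\rho\le c(\sqrt p+\Gamma_{8n})$. Apply Theorem 3 in each case. ∎

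**Proof of Corollary 2.** Since $\Gamma_{8n}^2\ge p-8n$, we have $\sqrt p=O(\Gamma_{8n})$ and $\sqrt n=o(\Gamma_{8n})$. Also $\Gamma_{n/4}\asymp\Gamma_n\asymp\Gamma_{8n}$.

If $\|\beta\|\ge d_{np}$, then $R^2\ge\frac12\min(\lambda_pd_{np}^2,1)$. Theorem 3(a), used for every $\eta$, gives the first claim. For the second, take $\beta=d_{np}v_p$, so that $R^2\le\lambda_pd_{np}^2=o(\Gamma_{8n}/n)$. Rescale $y$ to unit variance and apply Lemma 4 with $r=p$. ∎

**Proof of Theorem 4.** (a) Let $k$ attain the minimum in $D_r$, and write $\Gamma=\Gamma_{k,r}$. For large $C$ we have $k\le c_0^2n/2$ and $\Gamma\le\max(n\rho/C,\sqrt{n/C})$.

Suppose first that $\Gamma^2\le c_0^4n/2$. Then
$$r'\le d(c_0\lambda_r)\le k+\Gamma^2/c_0^2\le c_0^2n .$$
Take the largest $i$ with $(n\wedge p)/2^i\ge r'$. Then $r'\le m_i\le2r'$ and $i\le\log_2\min(n,p/r')$. So $\log(2/\alpha_i)$ is at most a constant multiple of the iterated logarithm in the statement. Theorem 2(b), with $\ell=\lambda_r$, applies to run $i$.

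Suppose instead that $\Gamma^2>c_0^4n/2$. For large $C$ this forces $n\rho\ge C\Gamma\ge Cc_0^2\sqrt{n/2}$. Put $\tau=\lambda_r\max(1,2\Gamma/\sqrt n)$, so that $d(\tau)\le n/2$. By Jensen's inequality and alignment,
$$\delta(\tau)\ge\sum_j\frac{w_j}{1+\tau/\lambda_j}\ge\frac1{1+\tau/\lambda_r}\ge\frac{\lambda_r}{2\tau}.$$
Theorem 2(a) now applies to run $0$, as in the proof of Theorem 3.

(b) Either $n\rho\le2c\sqrt r$, and Lemma 5 applies, or $n\le2cD_r$. In the second case, the choice $k=\min(8n,p)$ gives
$$\min(\Gamma_{8n,r}/\rho,\ \Gamma_{8n,r}^2)\ge\{1/(2c)-8\}\,n,$$
and Lemma 4 applies for small $c$. ∎

**Proof of Theorem 5.** Under $H_0^S$, each block of $\tilde y$ is a linear function of the same block of $\varepsilon$. Given $X$, the law of $\tilde y$ is therefore invariant under block sign flips. This proves validity.

(a) For large $C$, the reduced sample has size $\tilde n=bn_0\ge n/2$. It satisfies $\tilde y=\tilde X\beta_S+\tilde\varepsilon$. The rows of $\tilde X$ are independent $\mathcal N(0,\Sigma)$. The vector $\tilde\varepsilon$ is independent of $\tilde X$ and has covariance $\sigma^2I$. Lemmas 1–3 therefore apply, and it remains to supply the event $\mathcal E$.

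Normalize the entries of $\tilde y$ to unit variance. Let $a_i$ be the inner product of $\tilde y$ and $s$ within block $i$. It has mean $n_0R$ and variance at most $2n_0$. Let $\mathcal E$ be the event that every $a_i$ lies in $[n_0R/2,\,3n_0R/2]$ and that $\|\tilde y\|^2,\|s\|^2\le A\tilde n$, where $A=16/\eta$. For large $C$,
$$\mathbb P(\mathcal E^c)\le 8b/(n_0R^2)+2/A\le\eta/4 .$$

On $\mathcal E$ we may take $\kappa=R^2/(4A^2)$, and $\sum a_i^2\le3(\sum a_i)^2/b$. Hoeffding's inequality bounds the conditional probability in Lemma 2 by $2e^{-b/54}\le\eta\alpha/16$. The proofs of Theorem 2, Theorem 3(a) and Corollary 1 now apply to the reduced sample.

(b) Rotate the rows so that $X_{S^c}$ spans the first $q$ coordinates. The last $n-q$ rows of $(X_S,y)$ form the global testing problem. The first $q$ rows are independent Gaussian vectors whose means are unrestricted, through $\Delta$ and $\beta_{S^c}$.

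Under the mixtures of Lemmas 4 and 5, the covariance $\Xi$ of such a row satisfies $\Xi\preceq(\lambda_1+1)I$. Give the $q$ means independent $\mathcal N(0,(\lambda_1+1)I-\Xi)$ priors. These rows then have a law that is free of all other parameters, and they are independent of the remaining rows. The total variation bound behind Corollary 1 applies with $n-q$ observations. ∎

**Proof of Proposition 1.** Since $f\le n/4$ for large $p$, we have $\Gamma_{n/4}\le\sqrt p$. The first claims follow from Example 3 and Theorem 3(a).

Normalize $y\sim\mathcal N(0,I)$. Here $s=z_p$, and $K_-=K-ss^\top$ is independent of $y$. By (F2), $K_-$ has $f$ eigenvalues $(11+o_P(1))p$, and the others are $(1+o_P(1))p$. With probability tending to one, the spectra of $K$ and $K_-$ lie in $[p/2,12p]$.

Each of the three statistics equals $y^\top\phi(K)y$, where $\phi(x)$ is $x^2/(x+\gamma)^2$, $x/(x+\gamma)$ or $x$. After multiplication by a constant, $1\le\phi'\le C$ on $[p/2,12p]$, uniformly in $\gamma$. A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm, with the same constant. So replacing $K$ by $K_-$ changes the observed and all flipped statistics by at most $C\|s\|^2\|y\|^2=O_P(p^{6/5})$.

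Put $F=\phi(K_-)$ and $y_\pm=(y\pm G_1y)/2$. These vectors are orthogonal, with squared norms $(1/2+o_P(1))n$, and
$$y^\top Fy-(G_1y)^\top F(G_1y)=4y_+^\top Fy_- .$$
Let $u=y_-/\|y_-\|$. The law of $F$ is orthogonally invariant. Hence the right side is distributed as
$$4\|y_+\|\,\|y_-\|\,\|Fu-(u^\top Fu)u\|\,\zeta,$$
where $\zeta$ is one coordinate of an independent uniform unit vector in $\mathbb R^{n-1}$.

The vector $u$ has squared mass $\pi=(1+o_P(1))f/n$ on the top $f$ eigenvectors of $F$. With probability tending to one, their eigenvalues exceed the others by at least $9p$. Then $\|Fu-(u^\top Fu)u\|^2\ge81p^2\pi(1-\pi)$. So the absolute difference of the two statistics, divided by $p\sqrt f\asymp p^{5/4}$, is bounded away from zero in probability.

Since $p^{6/5}=o(p^{5/4})$, each comparison in the $p$-value has the same outcome for $K$ and $K_-$ with probability $1-o(1)$. The two $p$-values thus differ by $o_P(1)$. The one based on $K_-$ is a valid null $p$-value, because $y$ is sign symmetric and independent of $K_-$. ∎

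## B Supporting Proofs

### B.1 Proof of Lemma 1

Write $u=h\hat s+\sqrt{1-h^2}\,g$, where $g$ is a unit vector orthogonal to $s$. We have $X=sa^\top+X_0$, where $a$ is nonrandom and $X_0$ is independent of $s$ with i.i.d. centered Gaussian rows. Given $s$, the law of $X$ is therefore invariant under left multiplication by orthogonal matrices that fix $s$. Such a map preserves $\Omega$. We may thus take $g$ uniform on the unit sphere of $s^\perp$, conditionally on $(X,h)$. Expand
$$\|P_ku\|^2-\frac kn=h^2\Big(\|P_k\hat s\|^2-\frac kn\Big)+2h\sqrt{1-h^2}\,g^\top P_k\hat s+(1-h^2)\Big(\|P_kg\|^2-\frac kn\Big).\tag{4}$$

Condition on $(X,h)$. For $l<k$, put $Q=P_k-P_l$. Then
$$\|g^\top Q\hat s\|_{\psi_2}\le C\frac{\|Q\hat s\|}{\sqrt n},\qquad \big\|\,g^\top Qg-\mathbb E g^\top Qg\,\big\|_{\psi_1}\le C\frac{\sqrt{k-l}}n .$$
Both bounds follow from their Gaussian versions. Indeed, the two variables are a linear form and a traceless quadratic form on $s^\perp$, and the length of a Gaussian vector is independent of its direction. Moreover, $\|Q\hat s\|^2=\|P_k\hat s\|^2-\|P_l\hat s\|^2$, and
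$$\mathbb E\|P_kg\|^2=\frac{k-\|P_k\hat s\|^2}{n-1}$$
is within $1/(n-1)$ of $k/n$.

By (F3), with probability at least $1-2e^{-x}$,
$$\max_{k\le m}|g^\top P_k\hat s|\le C\sqrt{x/n}\,\|P_m\hat s\|,\qquad \max_{k\le m}\Big|\|P_kg\|^2-\frac kn\Big|\le\frac{Cx\sqrt m}n .$$
Since $\|P_m\hat s\|^2\le\Omega+m/n$, the middle term of (4) is at most
$$2C|h|\sqrt{x\Omega/n}+2C\sqrt{xm}/n\le\tfrac12h^2\Omega+C'x\sqrt m/n$$
in absolute value. Take the maximum over $k$ in (4). ∎

### B.2 Proof of Lemma 2

Put $x=\log\{32/(\eta\alpha)\}$, and let $\xi=Cx\sqrt m/n$ be the error term in Lemma 1. Let $h$ be the cosine between $y$ and $s$. Let $\mathcal E'$ be the event that $\mathcal E$ holds, $\Omega\ge\delta$, and the bound of Lemma 1 holds for $y/\|y\|$. On $\mathcal E'$ we have $t_m(y,X)\ge h^2\Omega/2-\xi$.

Fix $i$. On $\mathcal E'$, outside an event of probability at most $\eta\alpha/8$, two things hold. The cosine between $G_iy$ and $s$ is at most $|h|/3$ in absolute value, and the bound of Lemma 1 holds for $G_iy/\|y\|$. Then $t_m(G_iy,X)\le h^2\Omega/6+\xi$.

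The hypothesis gives $h^2\Omega/3\ge\kappa\delta/3>2\xi$. Hence
$$\mathbb P\{\mathcal E',\ t_m(G_iy,X)\ge t_m(y,X)\}\le\eta\alpha/8 .$$
Failure to reject requires more than $\alpha(J+1)-1\ge\alpha J/2$ such indices $i$. By Markov's inequality, this happens together with $\mathcal E'$ with probability at most $\eta/4$. Finally, $\mathbb P(\mathcal E'^c)\le\mathbb P(\mathcal E^c)+\mathbb P(\Omega<\delta)+\eta/16$. ∎

### B.3 Proof of Lemma 3

Let $d(\tau)\le n/2$. Put $H=\{j:\lambda_j>\tau\}$, and let $T$ be its complement. Split $K=K_H+K_T$ and $s=s_H+s_T$ accordingly, and put $\theta=\sum_{j\in T}\lambda_j$. We have $|H|\le d(\tau)$ and $\sum_T\lambda_j^2\le n\tau^2$. By (F1), for $\mu=C_1n\tau$ with a universal $C_1$, the event
$$E=\{\|K_T-\theta I\|\le\mu\}$$
has probability at least $1-2e^{-n}$.

Let $E_j$ be the same event with the term $\lambda_jz_jz_j^\top$ deleted from $K_T$. Thus $E_j=E$ for $j\in H$. The event $E_j$ is independent of $z_j$. Since $\lambda_j\le\tau$ on $T$, it satisfies the same probability bound once $C_1$ is enlarged.

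**Part (a).** *A resolvent witness.* On $E$, define
$$M=\mu\{K-(\theta-2\mu)I\}^{-1}.$$
This is a ridge resolvent whose penalty $2\mu-\theta$ may be negative. On $E_j$, define $M_j$ in the same way from $K-\lambda_jz_jz_j^\top$.

On $E$ we have $0\prec M\preceq I$. On the orthogonal complement of $\{z_j:j\in H\}$, the quadratic form of $K-(\theta-2\mu)I$ is at most $3\mu$. So at least $n/2$ eigenvalues of $M$ are at least $1/3$, and $\operatorname{tr}M\ge n/6$. The same bounds hold for $M_j$ on $E_j$.

Let $0<\sigma_1\le\dots\le\sigma_n\le1$ be the eigenvalues of $M$. Since $M$ is a decreasing function of $K$,
$$M=\sigma_nI-\sum_{k=1}^{(n-1)\wedge p}(\sigma_{k+1}-\sigma_k)P_k .$$
The weights are nonnegative and sum to at most one. Therefore, on $E$,
$$\Omega\ge\frac{\operatorname{tr}M}{n}-\hat s^\top M\hat s\ge\frac{\operatorname{tr}M-s^\top Ms}{n}-\Big|\frac{\|s\|^2}n-1\Big| .\tag{5}$$
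We now expand $s^\top Ms=\sum_{i,j}\sqrt{w_iw_j}\,z_i^\top Mz_j$. On $E\cap E_j$, the Sherman–Morrison formula gives
$$Mz_j=\frac{M_jz_j}{1+\lambda_jQ_j/\mu},\qquad Q_j=z_j^\top M_jz_j .\tag{6}$$

*Off-diagonal terms.* Changing the sign of any $z_j$ preserves the joint law, the event $E$ and the matrix $M$. Hence
$$\mathbb E\Big[\Big(\sum_{i\ne j}\sqrt{w_iw_j}\,z_i^\top Mz_j\Big)^2;E\Big]=2\sum_{i\ne j}w_iw_j\,\mathbb E[(z_i^\top Mz_j)^2;E].$$
On $E\cap E_j$, (6) gives $|z_i^\top Mz_j|\le|z_i^\top M_jz_j|$. This contributes at most $n$ to the expectation, because $z_j$ is independent of $(z_i,M_j,E_j)$. On $E\setminus E_j$, the bound $\|z_i\|^2\|z_j\|^2$ and Cauchy–Schwarz give a contribution of at most $Cn^2e^{-n/2}$. So the display is at most $Cn$.

*Diagonal terms.* On $E\cap E_j$, (6) gives $z_j^\top Mz_j=\varphi(Q_j)$, where $\varphi(x)=x/(1+\lambda_jx/\mu)$ is 1-Lipschitz on $[0,\infty)$. The function $x-\varphi(x)$ is increasing. Since $\operatorname{tr}M_j\ge n/6$,
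$$\operatorname{tr}M_j-\varphi(\operatorname{tr}M_j)\ge\frac n6\cdot\frac{\lambda_j}{6C_1\tau+\lambda_j}\ge c_1n\min(\lambda_j/\tau,1)$$
for a universal $c_1\in(0,1)$. Also $\operatorname{tr}M_j\le\operatorname{tr}M+1$, because $M_j-M$ has rank one and norm at most one. Finally, $\mathbb E[|Q_j-\operatorname{tr}M_j|;E_j]\le\sqrt{2n}$. Treating $E\setminus E_j$ as before, we obtain
$$\mathbb E\Big[\big\{z_j^\top Mz_j-\operatorname{tr}M+c_1n\min(\lambda_j/\tau,1)\big\}_+;E\Big]\le C\sqrt n .$$

*Deriving the final result.* Average the last bound with weights $w_j$, add the off-diagonal bound, and use (5). As $\Omega\ge0$ and $\mathbb P(E^c)\le2e^{-n}$, we get
$$\mathbb E\{c_1\delta(\tau)-\Omega\}_+\le C/\sqrt n .$$
Markov's inequality proves (a) with $c=c_1/2$.

**Part (b).** Take $\tau=c_0\ell$, and let $k=\#\{j:\lambda_j>\ell/2\}$. Then $k\le|H|\le c_0^2n$. The entries of $s_T$ have variance $\sum_Tw_j\le\tau\sum_jw_j/\lambda_j\le c_0$.

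Let $Z_H$ have columns $z_j$, $j\in H$. For fixed $c_0$, with probability at least $1-Ce^{-cn}$, the event $E$ holds together with
$$\|Z_H\|^2\le(1+2c_0)^2n,\qquad\|s_T\|^2\le2c_0n,\qquad\|s\|^2\ge(1-c_0)n .$$

Put $\tilde K=K-(\theta-\mu)I$. It has the same eigenvectors as $K$, and $K_H\preceq\tilde K\preceq K_H+2\mu I$. By Weyl's inequality, its $(k+1)$-th largest eigenvalue is at most $\ell\|Z_H\|^2/2+2\mu$. For any unit vector $u$ in the range of $I-P_k$, Cauchy–Schwarz gives
$$(u^\top s_H)^2\le\Big(\sum_j\frac{w_j}{\lambda_j}\Big)u^\top K_Hu\le\frac{u^\top\tilde Ku}{\ell}\le n\Big\{\frac{(1+2c_0)^2}2+2C_1c_0\Big\}.$$
Consequently,
$$\|(I-P_k)\hat s\|\le\frac{\{(1+2c_0)^2/2+2C_1c_0\}^{1/2}+\sqrt{2c_0}}{\sqrt{1-c_0}} .$$
The right side tends to $2^{-1/2}$ as $c_0\to0$. For a small universal $c_0$, we conclude that $\Omega\ge\|P_k\hat s\|^2-c_0^2\ge1/3$. ∎

### B.4 Rank-One Shifts of a Wishart Matrix

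The proof of Lemma 4 rests on the following inequality.

**Lemma 6.** *Let $S$ be an $n\times n$ Wishart matrix with $8n$ degrees of freedom and identity scale. Let $\mathcal L_u$ be the density of the law of $S+uu^\top$ with respect to the law of $S$. If $\|v\|^2\le n/8$, then*
$$\mathbb E\,\mathcal L_u(S)\mathcal L_v(S)\le\exp\Big\{\frac{2(u^\top v)^2}{n}+\frac{\|u\|^2\|v\|^2}{n^2}\Big\}.$$

*Proof. Reduction to one dimension.* By rotation, take $v=\sqrt b\,e_1$. Let $\chi(x)\propto x^{\nu/2-1}e^{-x/2}$, $x>0$, be the $\chi^2_\nu$ density, where $\nu=7n+1$. The Wishart density gives
$$\mathcal L_v(S)=e^{b/2}(1-v^\top S^{-1}v)_+^{\nu/2-1}=\frac{\chi(Y-b)}{\chi(Y)},\qquad Y=\frac1{(S^{-1})_{11}}.$$
The variable $Y\sim\chi^2_\nu$ is the residual sum of squares from regressing the first coordinate on the others.

Adding the observation $u=(u_1,u_-)$ increases this sum by
$$D=\frac{(u_1-\sqrt\vartheta\,g)^2}{1+\vartheta},\qquad \vartheta=u_-^\top S_{--}^{-1}u_- .$$
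Here $S_{--}$ omits the first row and column of $S$, and $\sqrt\vartheta\,g$ is the fitted value at $u_-$. By Gaussian regression theory, $g\sim\mathcal N(0,1)$, $\vartheta$ and $Y$ are independent, and $\mathbb E\vartheta=\|u_-\|^2/(7n)$. Hence
$$\mathbb E\,\mathcal L_u\mathcal L_v=\mathbb E\,\mathcal L_v(S+uu^\top)=\mathbb E\,\Psi(D,b),\qquad\Psi(a,b)=\int_{a\vee b}^\infty\frac{\chi(x-a)\chi(x-b)}{\chi(x)}\,dx .$$

*Bounding $\Psi$.* Substitute $t=(x-a)(x-b)/x$, which increases from $0$ to $\infty$. The integrand becomes $\chi(t)e^{ab/(2x)}$. We have $x\ge t+(a\vee b)$, and therefore
$$\frac{dx}{dt}=1+\frac{ab}{x^2-ab}\le1+\frac{ab}{t^2}.$$
It follows that
$$\Psi(a,b)\le\mathbb E\Big[\exp\Big\{\min\Big(\frac{ab}{2Y},\frac b2\Big)\Big\}\Big(1+\frac{ab}{Y^2}\Big)\Big].$$
On $\{Y\ge\nu/4\}$ the integrand is at most $e^{4ab/\nu}$, because $\nu\ge8$. On $\{Y<\nu/4\}$ it is at most $1+e^{b/2}ab\{1/(2Y)+1/Y^2\}$. Bounding the indicator of the latter event by $e^{\nu/8-Y/2}$ gives
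$$\mathbb E\Big[\frac1{2Y}+\frac1{Y^2};\,Y<\frac\nu4\Big]\le e^{\nu/8}2^{-\nu/2}\frac{\nu}{(\nu-2)(\nu-4)}\le\frac{3e^{-\nu/5}}{\nu}.$$
Since $b/2\le\nu/5$, for all $a\ge0$ we obtain
$$\Psi(a,b)\le e^{4ab/\nu}+3ab/\nu\le e^{7ab/\nu}\le e^{ab/n}.$$

*Deriving the final result.* Put $\bar\vartheta=\vartheta/(1+\vartheta)\le1$, so that $D\le2u_1^2+2\bar\vartheta g^2$. We have $4b\bar\vartheta/n\le1/2$, and $(1-x)^{-1/2}\le1+x$ on $[0,1/2]$. Thus
$$\mathbb E\,e^{bD/n}\le e^{2bu_1^2/n}\,\mathbb E(1-4b\bar\vartheta/n)^{-1/2}\le e^{2bu_1^2/n}\Big(1+\frac{4b\|u\|^2}{7n^2}\Big).$$
As $bu_1^2=(u^\top v)^2$, this proves the lemma. ∎

### B.5 Proof of Lemma 4

Under $\mathbb P_\rho$, the vectors $s=z_r$ and $y$ are standard Gaussian with coordinatewise correlation $\sqrt\rho$. The other $z_j$ are independent of them. This description includes the null, $\rho=0$.

The eigenvectors are Haar distributed. So, given $(K,y)$, the matrix $X$ is uniform on $\{X:XX^\top=K\}$ under both hypotheses. It suffices to compare the laws of $(K,y)$. Write $\Gamma=\Gamma_{8n,r}$. The hypothesis implies $\Gamma>0$, hence $p>8n$.

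*Extracting Wishart blocks.* Delete the index $r$. Group the remaining indices, in order, into consecutive blocks of size $8n$, leaving fewer than $8n$ over. Let $a_t$ be the smallest eigenvalue in block $t=1,2,\dots$. Then $a_t\ge\lambda_{8nt+1}$, so $8n\sum_ta_t^2\ge\sum_{j>8n}\lambda_j^2$. Define
$$\pi_t=\frac{a_t^2}{\sum_ia_i^2},\qquad\omega=\frac{\lambda_r^2}{\sum_ia_i^2}\le\frac{8n}{\Gamma^2}.$$

Block $t$ contributes $Z_t\Lambda_tZ_t^\top$ to $K$, where $Z_t$ is $n\times8n$ standard Gaussian and $\Lambda_t$ is diagonal. Write $Z_t=S_t^{1/2}O_t$. Here $S_t=Z_tZ_t^\top$ is Wishart, and $O_t$ has orthonormal rows, is uniformly distributed, and is independent of $S_t$. Put $B_t=O_t\Lambda_tO_t^\top\succeq a_tI$.

The contribution of the block is $S_t^{1/2}B_tS_t^{1/2}$. It has the same law as $B_t^{1/2}S_tB_t^{1/2}$, because the two matrices have the same eigenvalues and both laws are orthogonally invariant.

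*Splitting the signal column.* Put $u_t=(\pi_t\lambda_r)^{1/2}B_t^{-1/2}s$. Then
$$\sum_tB_t^{1/2}(S_t+u_tu_t^\top)B_t^{1/2}=\lambda_rss^\top+\sum_tB_t^{1/2}S_tB_t^{1/2}.$$
Adding the independent leftover terms gives a matrix whose joint law with $y$ is that of $K$. So it suffices to compare the laws $\mathbb Q_\rho$ of
$$\big(y,\ (B_t)_t,\ (S_t+u_tu_t^\top)_t\big).$$
We show that $\mathbb Q_\rho$ and $\mathbb Q_0$ are both close to the law $\mathbb Q$ of $(y,(B_t)_t,(S_t)_t)$.

*The truncated second moment.* Fix $A\ge1$. The density $d\mathbb Q_\rho/d\mathbb Q$ is at least
$$\tilde{\mathcal L}=\int\mathbb I\{\|s\|^2\le An\}\prod_t\mathcal L_{u_t}(S_t)\ \mathbb P_\rho(ds\mid y),$$
and $\mathbb E_{\mathbb Q}\tilde{\mathcal L}\ge1-1/A$. Therefore
$$\mathrm{TV}(\mathbb Q_\rho,\mathbb Q)\le\mathbb E_{\mathbb Q}(1-\tilde{\mathcal L})_+\le\big(\mathbb E_{\mathbb Q}\tilde{\mathcal L}^2-1+2/A\big)^{1/2}.\tag{7}$$

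Let $s'$ be a conditionally independent copy of $s$ given $y$, and define $u_t'$ from $s'$. The vectors $s$ and $s'$ are standard Gaussian with coordinatewise correlation $\rho$. Put $W_t=a_tB_t^{-1}\preceq I$, so that
$$u_t^\top u_t'=\sqrt{\pi_t\omega}\;s^\top W_ts'.$$
Let $\mathcal A$ be the event that $\|s\|^2,\|s'\|^2\le An$. On $\mathcal A$, both $\|u_t\|^2$ and $\|u_t'\|^2$ are at most $\sqrt{\pi_t\omega}\,An$. This is at most $n/8$ if $\omega\le(8A)^{-2}$. Applying Lemma 6 to each block gives
$$\mathbb E_{\mathbb Q}\tilde{\mathcal L}^2\le\mathbb E\Big[\exp\Big\{\omega A^2+\frac{2\omega}n\sum_t\pi_t(s^\top W_ts')^2\Big\};\mathcal A\Big].$$

Write $s^\top W_ts'=\rho\operatorname{tr}W_t+\xi_t$, so that $(s^\top W_ts')^2\le2\rho^2n^2+2\xi_t^2$. By convexity of the exponential,
$$\mathbb E_{\mathbb Q}\tilde{\mathcal L}^2\le e^{\omega A^2+4\omega\rho^2n}\sum_t\pi_t\,\mathbb E\big[e^{4\omega\xi_t^2/n};\mathcal A\big].$$
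Condition on $W_t$ and diagonalize it. Then $\xi_t$ is a sum of $n$ independent centered variables with bounded $\psi_1$ norms. On $\mathcal A$ we have $|\xi_t|\le2An$. For $x\le2An$, Bernstein's inequality gives $\mathbb P(|\xi_t|>x)\le2\exp\{-cx^2/(An)\}$.

Integrating this tail shows that each expectation in the sum is at most $1+CA\omega$, provided $A\omega$ is below a universal constant. We conclude that
$$\mathbb E_{\mathbb Q}\tilde{\mathcal L}^2\le\exp\{CA^2\omega(1+\rho^2n)\}\le\exp\Big\{8CA^2\,\frac{n+\rho^2n^2}{\Gamma^2}\Big\}.$$

Take $A=16/\eta^2$, and then take $c_\eta$ small enough. The restrictions on $\omega$ hold, and (7) is at most $\eta/2$. The same bound holds for $\rho=0$. The triangle inequality completes the proof. ∎

### B.6 Proof of Lemma 5

For a unit vector $\theta\in\mathbb R^r$, consider the alternative
$$y=\sqrt\rho\sum_{j\le r}\theta_jz_j+\sqrt{1-\rho}\,\varepsilon,\qquad\varepsilon\sim\mathcal N(0,I).$$
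The columns $z_j$ with $j>r$ carry no information.

Suppose $\rho\le1/2$. Draw $\theta$ and $\theta'$ independently and uniformly from $\{\pm r^{-1/2}\}^r$, and put $\zeta=\theta^\top\theta'$. A Gaussian integral shows that the mixture likelihood ratio has null second moment $\mathbb E(1-\rho\zeta)^{-n}$. The variable $\zeta$ is sub-Gaussian with variance proxy $1/r$, and $(1-x)^{-1}\le e^{x+x^2}$ for $|x|\le1/2$. By Cauchy–Schwarz,
$$\mathbb E(1-\rho\zeta)^{-n}\le e^{n^2\rho^2/r}(1-4n\rho^2/r)^{-1/4}.$$
This is at most $1+\eta^2$ when $n\rho/\sqrt r$ is small enough, which gives the claim.

Suppose $\rho>1/2$, and draw $\theta$ uniformly from the sphere. This is the mixture of Lemma 4 for the identity covariance in dimension $r$. We have $n\le2c_\eta'\sqrt r$. For $c'_\eta\le1/8$ this gives $r\ge16n$, so the tail norm in that lemma is $\sqrt{r-8n}\ge\sqrt{r/2}$. Also $n\rho+\sqrt n\le4c'_\eta\sqrt r$. Lemma 4 applies once $c_\eta'\le c_\eta/6$. ∎
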